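# The Worst-Case Yield of Random Embedding Machines

Claude

*Autonomous unpublished manuscript*

A random embedding machine is assembled from local classifiers, each a majority vote of random bisectors between one data point and points of the other class. Its known analysis assumes that the data are clustered. We ask how much of its own class a local classifier accepts when nothing is assumed. It is shown that, for every two-class data set in $R^n$ and any number of hyperplanes, the expected fraction accepted, averaged over the two classes, is at least $c/n^2$. For one class alone it may be exponentially small. The order $n^{-2}$ is attained by linearly separable data built from Kerdock codes. The simple majority is a critical rule: in the limit of many hyperplanes, any fixed smaller quota raises the worst case to order $n^{-3/2}$.

## 1 Introduction

Baram (2001) builds a classifier by choosing a data point, bisecting the segments that join it to random points of the other class, and letting the bisectors vote. A unit that accepts too few points of its class is discarded, a rule he calls "perform or die." Units are added until the data are covered. His analysis applies when the chosen point has a local relative cluster, but it does not say how much of the data a unit must accept. Can every unit die? More precisely, what performance can be demanded on arbitrary data?

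Individual voters need not be better than chance. Bleakley and Ramdas (2026) have recently shown that the bisector of two random points of opposite classes can have expected accuracy below one-half, even on the line. Distribution-free comparisons of distances are available (Alon & Yuster, 1995; Li & Madiman, 2016), but their constants are packing numbers, which grow exponentially with the dimension. If *all* distances between two equally large classes are shorter than all distances within them, the classes have only $O(n)$ points (see Bilu & Linial, 2004). To defeat a majority vote, however, only half of the distances from each point to the other class need to be short.

A barrier at one-half is also known in spectral graph theory, which supplies the closest earlier work. Balla (2021) and Räty, Sudakov, and Tomon (2023) obtain a cube-root lower bound on the second eigenvalue of a regular graph whose density is below one-half and bounded away from it. Without this restriction, for graphs far from complete multipartite, Jin, Milojević, Tomon, and Zhang (2025) obtain a fourth root, up to an arbitrarily small loss in the exponent. The equiangular lines of de Caen (2000) are extremal there. Geometrically, these results concern sets with two distances. In our problem the distances are arbitrary, there are two classes, and every point has its own notion of a short distance.

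We determine the worst case at one-half exactly, up to a constant factor. The proof uses the positivity of powers of inner products, as in Delsarte, Goethals, and Seidel (1977), after a conformal centering in the manner of Hersch (1970). At one-half the resulting cubic inequality has no slack. We show that near equality forces almost all points to share one distance scale and that the remaining points cannot help. A version of Sidelnikov's (1974) fourth-moment inequality then gives the bound.

## 2 The Yield of a Local Classifier

Let $U^+$ and $U^-$ be disjoint, finite, nonempty sets in $R^n$. Given a clustering point $u^*$ in one class, draw $N$ points of the other class independently and uniformly. Each drawn point $y$ defines the perpendicular bisector of $u^*$ and $y$, which *votes against* an input $u$ if $\|u-y\|\le\|u-u^*\|$. The local classifier *accepts* $u$ if at most $N/2$ hyperplanes vote against it. This is Baram's rule, including its treatment of ties. The probability of an adverse vote is

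$$p(u^*,u)=\Pr\nolimits_y\{\|u-y\|\le\|u-u^*\|\}.\tag{2.1}$$

Choose a class by a fair coin, and then choose $u^*$ and $u$ from it independently and uniformly. The *yield* $\psi_N$ is the probability that the local classifier of $u^*$ accepts $u$. For $0<\tau\le1$, the *limiting yield at level* $\tau$ is

$$\delta_\tau=\Pr\{p(u^*,u)<\tau\}.\tag{2.2}$$

It describes a classifier that uses all the bisectors and tolerates a fraction of adverse votes less than $\tau$. A point with $p(u^*,u)<1/2$ is accepted with probability at least $1/2$, so

$$\psi_N\ge\tfrac12\,\delta_{1/2}\quad\text{for every }N.\tag{2.3}$$

The yield measures coverage, which governs the growth of the machine. It does not measure false acceptances.

**Example 1.** Let $U^-=\{0\}$, and let $U^+$ consist of unit vectors at mutual distances at least 1. There can be exponentially many of them. The classifier of a point of $U^+$ accepts no other point of $U^+$. A polynomial bound must therefore involve both classes.

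## 3 The Yield on Arbitrary Data

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *For every data set in $R^n$ and every $0\le\eta\le1/2$,*

$$\delta_{1/2+\eta}\ \ge\ c\left(\frac1{n^2}+\frac{\eta}{n^{3/2}}\right).\tag{3.1}$$

The bound does not involve the number of data points or any clustering degree. Neither power of $n$ can be improved.

**Theorem 2.** *(a) For every $n\ge1024$, there is a linearly separable data set in $R^n$ with $m$ points in each class, $n^2/256\le m\le n^2/16$, such that*

$$p(u^*,u)\ge\frac12+\frac1{2\sqrt n}\tag{3.2}$$

*for all distinct $u^*,u$ of the same class. In particular, $\delta_{1/2}=1/m$.*

*(b) For every fixed $\tau<1$, there are data sets in $R^n$ with $\delta_\tau=O(n^{-3/2})$.*

Under equation 3.2, Chernoff's bound shows that $u$ is accepted with probability at most $e^{-N/(2n)}$. Together with equations 2.3 and 3.1, this answers our question.

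**Corollary 1.** *Every data set in $R^n$ has $\psi_N\ge c/n^2$ for every $N$. For $n\ge1024$, some linearly separable data set has $\psi_N\le257/n^2$ for every $N\ge4n\ln n$.*

## 4 Consequences for Random Embedding Machines

**4.1 A Value for the Survival Threshold.** By corollary 1, some local classifier of one of the two classes accepts a fraction $c/n^2$ of its class. This much can always be demanded of the first unit.

No higher order can be guaranteed with appreciable probability. On the data of theorem 2a, draw one classifier for each point, with $N\ge10n\ln n$. By a union bound, with probability at least $1-1/n$, each of them accepts only its own clustering point within its class. The machine then needs order $n^2$ clustering points for a problem that one threshold unit solves.

**4.2 On the Number of Clustering Points.** Theorem 1 can be applied repeatedly if covered points are withdrawn. Let $V^+,V^-$ be the points not yet covered. In each round, draw a local classifier for the data set $V^+,V^-$ as in section 2, and remove the points of its class that it accepts.

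**Corollary 2.** *For any $M$ data points in $R^n$ and any $N$, one class is completely covered after $Cn^2\ln(M/P)$ rounds, with probability at least $1-P$.*

Indeed, each round multiplies the conditional expectation of $|V^+||V^-|$ by at most $1-c/n^2$, and Markov's inequality applies.

**4.3 Sets with Many Nearest Neighbors.** A set in $R^n$ with only two distances has $O(n^2)$ points (Larman, Rogers, & Seidel, 1977). The same order holds under a condition that places no limit on the number of distances.

**Corollary 3.** *If every point of a finite set $V\subset R^n$ has at least $|V|/2$ nearest neighbors in $V$, then $|V|\le Cn^2$.*

The proof of theorem 1 uses disjointness only to ensure that the numbers $R_u$ of section A.3 are positive. For $\eta=0$ and $|V|\ge3$, this remains true when both classes are copies of $V$. In that case $\delta_{1/2}=1/|V|$, and the corollary follows.

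## 5 Examples

**5.1 Data from Kerdock Codes.** Let $L$ be the largest power of 4 not exceeding $n$, and write the code of Kerdock (1972) of length $L$ with symbols $\pm1$. Let $U^+$ consist of the words beginning with $(1,1,1,1)$, and $U^-$ of those beginning with $(1,1,1,-1)$. Finally, halve the fourth coordinate of every word.

The sign of that coordinate still separates the classes. Yet, for $n\ge1024$, each point is now closer to more than half of the other class than to any other point of its own. These are the data of theorem 2a.

**5.2 Data from Norm Forms.** The second example is a version of the small codes of Kasami (1966). Let $4\le w\le Q$ be powers of 2, and let $\pi:\mathbb F_Q\to\mathbb F_w$ be additive and onto. For $a\in\mathbb F_Q$ and $b\in\mathbb F_{Q^2}$, consider

$$f(\xi)=\pi\left(a\xi^{Q+1}+b\xi+b^Q\xi^Q\right)+e,\qquad \xi\in\mathbb F_{Q^2},\tag{5.1}$$

with $e=0$ for $U^+$ and $e=1$ for $U^-$. Represent $f$ by its values at all $\xi\ne0$, writing each value as a standard basis vector of $R^w$. These are the data of theorem 2b.

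## 6 Conclusion

We have shown that a majority vote of random bisectors has yield at least $c/n^2$ on arbitrary data, and that this order is attained. At every fixed level strictly between $1/2$ and 1, the worst limiting yield has order $n^{-3/2}$. Our argument does not give a numerical value for $c$. We have not determined whether equation 3.1 is sharp for $n^{-1/2}\ll\eta\ll1$, or what happens at levels below $1/2$.

## Appendix

We work with sequences of configurations, in which $n$ may vary. The symbols $o$ and $O$ refer to the sequence, and finitely many initial terms are discarded when necessary. An estimate asserted on a set is uniform on that set. "Almost all" means all but a fraction $o(1)$. We write $E[f;S]$ for the mean of $f\mathbf 1_S$.

### A.1 Centering and a Cubic Inequality

A *system* consists of two finite sets $A,B\subset R^n$, its *sides*, and numbers $r_a\in[1/16,64]$ attached to their points. Put

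$$K_{ab}=\tfrac12(r_a+r_b)-\|a-b\|^2 .$$

We use the following averages:

- $E_A$ and $E_B$ are uniform averages over the sides, and $E=(E_A+E_B)/2$.
- $E_s$ and $P_s$ refer to two independent points of one side, chosen by a fair coin.
- $E_c$ and $P_c$ refer to a uniform pair from $A\times B$.

Let $\Delta=P_s\{K>0\}$. A sequence of systems is *thin* if $\Delta=o(n^{-3/2})$.

A *frame* is a pair $(z,\theta)$ with $z\in R^n$ and $\theta>0$. It defines

$$\alpha_a=\|a-z\|^2-\frac{r_a}2,\qquad \phi_a=\max\left(\alpha_a+\theta,\frac\theta2\right),\qquad v_a=\frac{2\theta}{\phi_a}\in(0,4],$$

$$\hat a=\left(\frac{v_a(a-z)}{\sqrt\theta},\ 1-v_a\right)\in R^{n+1},\qquad T_{ab}=(\hat a,\hat b).$$

Call $a$ *bad* if $\alpha_a<-\theta/2$, and *good* otherwise. A pair is good if both its points are. Since $K_{ab}=2(a-z,b-z)-\alpha_a-\alpha_b$, expansion gives

$$T_{ab}-1=\frac{v_av_b}{2\theta}\bigl[2(a-z,b-z)-(\phi_a-\theta)-(\phi_b-\theta)\bigr]\le\frac{v_av_b}{2\theta}K_{ab},\tag{A.1}$$

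with equality for good pairs. Thus $T\le1$ whenever $K\le0$. Taking $a=b$ and using the Cauchy–Schwarz inequality gives

$$|T|\le H:=1+512/\theta .$$

The mean of $K$ over pairs of bad points of one side exceeds $\theta$, while $K\le64$. Hence $K>0$ on at least a fraction $\theta/64$ of those pairs, and the fraction of bad points on either side is at most

$$\beta:=\sqrt{128\Delta/\theta}.$$

Let $\Sigma_A=E_A\hat a\hat a^{\top}$ and $\Sigma_B=E_B\hat b\hat b^{\top}$, and put

$$q=E_sT^2=\tfrac12\left(\|\Sigma_A\|_F^2+\|\Sigma_B\|_F^2\right).$$

For every positive integer $j$, we have $E_sT^j=\frac12(\|E_A\hat a^{\otimes j}\|^2+\|E_B\hat b^{\otimes j}\|^2)\ge0$.

**Lemma 1.** *A thin sequence has frames for which $E\hat a=0$, $q=O(1)$, and $1/\theta=O(\sqrt n)$. In particular, $\Delta H^3\to0$ and $\beta\to0$.*

*Proof.* Consider frames with $\theta\ge\theta_0=2^{-10}/n$. For all of them, $\beta\le1/8$ and $\Delta H\le1$. For $j=1,3$, the inequality $E_sT^j\ge0$ gives $E_s|T|^j\le2(1+\Delta H^j)$. Therefore

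$$q^2\le E_s|T|\;E_s|T|^3\le8(1+\Delta H^3).\tag{A.2}$$

Suppose that $Ev\ge1$. Then $E[v;\text{good}]\ge1-4\beta\ge1/2$, so $E[v^2;\text{good}]\ge1/4$. Equation A.1 with $a=b$ gives $E\|\hat a\|^2\ge1/(128\theta)$. Comparing traces with Frobenius norms,

$$q\ge\frac{(E\|\hat a\|^2)^2}{n+1}\ge\frac{2^{-15}}{n\theta^2}.\tag{A.3}$$

At $\theta=\theta_0$ this says $q\ge32n$, whereas equation A.2 says $q^2\le8+o(n^2)$. So $Ev<1$ at $\theta_0$, for every $z$. For a sufficiently large $\theta_1$, we have $Ev>1$ at $\theta_1$ for every $z$ in the convex hull of $A\cup B$.

Apply Brouwer's theorem, on the product of this hull and $[\theta_0,\theta_1]$, to the map

$$(z,\theta)\mapsto\bigl(E[v_aa]/Ev,\ \theta+1-Ev\bigr),$$

with the second component clipped to $[\theta_0,\theta_1]$. At a fixed point, $Ev<1$ would force $\theta=\theta_1$, and $Ev>1$ would force $\theta=\theta_0$. Both are impossible, so $Ev=1$ and $E\hat a=0$.

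Equation A.3 now gives $H=O(1+\sqrt{nq})$. Equation A.2 becomes $q^2\le8+o(1+q^{3/2})$, whence $q=O(1)$ and $1/\theta=O(\sqrt n)$. ∎

From now on, every thin sequence carries such frames. Put $d=E_A\hat a=-E_B\hat b$ and

$$F=(1+T)^2\max(1-T,0).$$

**Lemma 2.** *In these frames,*

$$E_sF+E_c(1+T)^2+\|d\|^2+\tfrac12\|\Sigma_A-\Sigma_B\|_F^2\le2+2\Delta H^3.\tag{A.4}$$

*Proof.* We have $E_sT=\|d\|^2$, $E_cT=-\|d\|^2$, and $E_cT^2=\operatorname{tr}(\Sigma_A\Sigma_B)$. Hence

$$E_s\left[(1+T)^2(1-T)\right]+E_c(1+T)^2=2-\|d\|^2-\tfrac12\|\Sigma_A-\Sigma_B\|_F^2-E_sT^3.$$

Here $E_sT^3\ge0$. The first integrand differs from $F$ only when $T>1$, and then by at most $2H^3$. ∎

### A.2 The Case of Near Equality

**Lemma 3.** *In a thin sequence, let $G\subset A\times B$ be such that $T\ge1-o(1)$ on $G$.*

*(a) $P_c(G)\le1/2+o(1)$.*

*Assume further that $P_c(G)\ge1/2-o(1)$, and put $S=2\cdot\mathbf 1_G-1$.*

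*(b) The quantities $\|d\|$, $\|\Sigma_A-\Sigma_B\|_F$, and $E_c(T-S)^2$ tend to 0, and $\|\Sigma_A\|_F,\|\Sigma_B\|_F\to1$.*

*(c) If $K\ge0$ on $G$, then $\|\Sigma_B\|_{\rm op}\to0$.*

*(d) If $\|\Sigma_B\|_{\rm op}\to0$, then $\theta\to0$. Moreover, almost every point of either side has $v=1+o(1)$ and belongs to a pair of $G$ with $K=o(\theta)$.*

*Proof.* Since $(1+T)^2=(T-S)^2+4T\mathbf 1_G$, we have

$$E_c(1+T)^2\ge E_c(T-S)^2+4P_c(G)-o(1).$$

Equation A.4 gives part a and the first three limits of part b. The other two follow from $\operatorname{tr}(\Sigma_A\Sigma_B)=E_cT^2\to1$.

For part c, let $A'\subset A$ and $B'\subset B$ each contain at least a fixed positive fraction of their side. They form a thin sequence, with frames of its own. Apply part a to the pairs of $G\cap(A'\times B')$ that are good in those frames. It shows that the mean of $S$ over $A'\times B'$ is at most $o(1)$. Since the fraction is arbitrary, $E_c[S;A'\times B']\le o(1)$ uniformly over all rectangles. The complement of a rectangle is a disjoint union of two rectangles, and $E_cS\to0$, so the same bound holds in absolute value.

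We now use the four-cycle argument for quasi-random graphs (Chung, Graham, & Wilson, 1989). For fixed $a',b'$, split $A\times B$ into four rectangles on which $S_{ab'}S_{a'b}$ is constant. This shows that the mean of $S_{ab}S_{ab'}S_{a'b}S_{a'b'}$ tends to 0. That mean is the sum of the fourth powers of the singular values of $S$, regarded as an operator from $L^2(B)$ to $L^2(A)$. So the operator norm of $S$ tends to 0, and by part b so does that of $T$. Uniformly over unit vectors $e$,

$$(\Sigma_Ae,\Sigma_Be)=E_c\bigl[(\hat a,e)\,T_{ab}\,(\hat b,e)\bigr]=o(1).$$

Since $\|\Sigma_A-\Sigma_B\|_F\to0$, part c follows.

For part d, the inequality $\|\Sigma_B\|_F^2\le H\|\Sigma_B\|_{\rm op}$ gives $H\to\infty$, that is, $\theta\to0$. Also $\|\Sigma_A\|_{\rm op}\to0$, and the last diagonal entries of the two matrices give $E(1-v)^2\to0$.

The mean of $T_{ab}$ over the side opposite to $a$ is $\pm(\hat a,d)$, which tends to 0 in mean square. By part b, almost every point is therefore paired in $G$ with a fraction $1/2+o(1)$ of the other side. Almost all pairs of $G$ are good and have $T,v_a,v_b=1+o(1)$. For these pairs, equation A.1 gives $K=o(\theta)$. ∎

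### A.3 Proof of Theorem 1

If the theorem is false, there is a sequence of data sets and levels $\tau=1/2+\eta$ such that

$$\delta:=\delta_\tau=o\left(n^{-2}+\eta n^{-3/2}\right).\tag{A.5}$$

In particular, $\delta=o(n^{-3/2})$.

**Step 1: Normalization.** Given a point $u$, let $m$ be the size of the other class. Draw an *arrow* $u\to y$ to each of the $\lceil\tau m\rceil$ points $y$ of that class nearest to $u$, breaking ties arbitrarily. Let $R_u>0$ be the largest squared length of these arrows. Then $p(u^*,u)<\tau$ if and only if $\|u-u^*\|^2<R_u$. The pairs with $u=u^*$ count toward $\delta$, so both class sizes tend to infinity.

Call two points of the same class *close* if $\|a-b\|^2<\max(R_a,R_b)$. A random pair, drawn as in section 2, is close with probability at most $2\delta$. Suppose that the sides of a system contain at least a fraction $\epsilon$ of the respective classes, and that $r\le R$. Then $K>0$ within a side only for close pairs, so

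$$\Delta\le P_s\{\text{close}\}\le2\delta/\epsilon^2.\tag{A.6}$$

Take $\epsilon=(\delta n^{3/2})^{1/4}\to0$. Let $t$ be the least number such that $R_u\le t$ on at least a fraction $\epsilon$ of one of the classes. Name that class $U^+$, and rescale so that $t=1$. In each class, the fraction of points with $R_u<1$ is less than $\epsilon$.

If some $x\in U^+$ had $R_x<1/4$, the ends of its arrows with $R_y\ge1$ would be pairwise close. They form at least a fraction $1/2-\epsilon$ of $U^-$, contrary to $\delta\to0$. So $R\ge1/4$ on $U^+$. The same argument then gives $R\ge1/16$ on $U^-$.

**Step 2: The class $U^-$ has a single scale.** Consider the system

$$A=\{x\in U^+:R_x\le1\},\qquad B=\{y\in U^-:R_y\ge1\},\qquad r=\min(R,64).$$

It is thin by equation A.6. Translate the data so that its frame is $(0,\sigma)$. Let $G$ consist of the good pairs with $x\to y$. Then $P_c(G)\ge\tau-o(1)$, and on $G$,

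$$K_{xy}\ge(r_y-R_x)/2\ge(r_y-1)/2\ge0.$$

All parts of lemma 3 apply. They give $\eta\to0$ and $\sigma\to0$. They also give a set $Y$, containing almost all of $U^-$, on which $v_y=1+o(1)$ and $r_y=1+o(\sigma)$. Consequently,

$$R_y=1+o(\sigma),\qquad \|y\|^2-R_y/2=(1+o(1))\sigma\qquad(y\in Y).\tag{A.7}$$

Since $\|\Sigma_B\|_{\rm op}\to0$, the uniform average over $Y$ satisfies

$$\sup_{\|e\|=1}E_Y(y,e)^2=o(\sigma).\tag{A.8}$$

**Step 3: Both classes have this scale.** A point of $Y$ has norm less than 0.8 and arrows shorter than 1.2. So the ball of radius 2 about the origin contains at least a fraction $\tau$ of each class, and $R_u\le(\|u\|+2)^2$ for every $u$.

For the rest of the proof, let $A$ and $B$ be the points of $U^+$ and $U^-$ of norm at most 6, with $r=R$. This is a system with $\Delta\le P_s\{\text{close}\}\le8\delta$. All notation now refers to it and to its frame $(z,\theta)$.

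By equation A.8, after deleting a fraction $o(1)$ of $Y$, we may assume that $|(y,z)|\le o(1)\sqrt\sigma\,\|z\|$ on $Y$. Equation A.7 then gives

$$\phi_y=(1+o(1))\left(\sigma+\|z\|^2+\theta\right)\qquad(y\in Y).\tag{A.9}$$

Let $G$ now consist of the good pairs $(x,y)$ with $y\in Y$, $y\to x$, and $R_x\ge1$. On $G$,

$$K_{xy}\ge(R_x-R_y)/2\ge-o(\sigma),\qquad T_{xy}-1=v_xK_{xy}/\phi_y\ge-o(1).\tag{A.10}$$

All arrows from $Y$ end in $A$, so $P_c(G)\ge\tau|U^+|/|A|-o(1)$. By lemma 3a, $A$ contains almost all of $U^+$. Lemma 3b applies as well.

We next verify the hypothesis of lemma 3d. Put $\Sigma'=E_B[\hat y\hat y^{\top};y\notin Y]$. Both $\Sigma'$ and $\Sigma_B-\Sigma'$ are positive semidefinite, so lemma 3b gives

$$\|\Sigma'\|_F^2\le\operatorname{tr}(\Sigma'\Sigma_B)=\operatorname{tr}(\Sigma'\Sigma_A)+o(1)=E_c[T^2;y\notin Y]+o(1)\to0.$$

Hence $E_B[\hat y;y\notin Y]\to0$. As $d\to0$, also $E_Y\hat y\to0$.

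The last coordinate of this limit, with equation A.9, shows that $v_y=1+o(1)$ on $Y$ and that $\theta=(1+o(1))(\sigma+\|z\|^2)$. The other coordinates, with equation A.8, show that $\|z\|=o(\sqrt\theta)$. Thus $\theta=(1+o(1))\sigma$. Equation A.8 now gives $\|\Sigma_B-\Sigma'\|_{\rm op}\to0$, and therefore

$$\|\Sigma_A\|_{\rm op}\to0,\qquad\|\Sigma_B\|_{\rm op}\to0.\tag{A.11}$$

By lemma 3d and equations A.7 and A.10, almost all points of each class satisfy

$$v_a=1+o(1),\qquad R_a=1+o(\theta).$$

Fix a set of almost all points of each class on which these estimates hold, and call its points *typical*. They are good, and their squared norms are $1/2+o(1)$.

**Step 4: The atypical points do not help.** We will need equation A.4 to an accuracy of order $\theta$, so the atypical points cannot simply be discarded. Instead, we show that they add more to $E_sF$ than they remove from $E_c(1+T)^2$. Put

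$$\rho_a=\frac{R_a-1}{2\phi_a},\qquad \gamma_{ab}=\frac{v_av_b|R_a-R_b|}{4\theta}=|\rho_av_b-\rho_bv_a|.$$

Call $a$ *irregular* if it is bad, or $|(\hat a,d)|>0.01$, or it is close to more than a fraction $0.01/(H+1)$ of its side. By Markov's inequality and equation A.11, the probability $\omega$ of an irregular point under $E$ satisfies

$$\omega\le\beta+o(1)\|d\|^2+O(\delta H).\tag{A.12}$$

Any other point is *plain* if $|\rho_a|\le1/25$, and an *outlier* otherwise. Let $\Lambda=E[|\rho|;\text{outlier}]$, so that outliers have probability at most $25\Lambda$. A typical point has $\rho=o(1)$ and is not an outlier. If $a$ is an outlier and $b$ is typical, then $R_a-R_b$ has the sign of $\rho_a$, and

$$\gamma_{ab}=(1+o(1))|\rho_a|.\tag{A.13}$$

*Pairs from opposite sides.* Let $k_{ab}\in\{0,1,2\}$ be the number of arrows between $a$ and $b$. Since $\phi_a\le37$, a plain point has $R_a<4$. It has an arrow to a typical point, so its norm is at most 3, and all its arrows end inside the system. Every other point has arrows to at least a fraction $\tau-o(1)$ of the opposite side. Hence

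$$E_ck\ge2\tau-o(1)(\Lambda+\omega).$$

Let $W=\max(2k-(1+T)^2,0)\le4$. Consider a good pair with $a\to b$, so that $K_{ab}\ge(R_b-R_a)/2$. If $R_a\le R_b$, then $T\ge1$ and $W=0$. Thus $W>0$ only if the pair has a single arrow, pointing from the larger value of $R$ to the smaller. In that case $T\ge1-\gamma$, and

$$W\le2-\max(2-\gamma,0)^2\le1.2\gamma.$$

The second inequality holds because $\gamma^2-2.8\gamma+2>0$. The first shows that $W=0$ when $\gamma\le1/2$. In particular, $W=0$ for two plain points, since then $\gamma\le8/25$.

Let $a$ be an outlier and $b$ typical. If $\rho_a>0$, then $W_{ab}>0$ requires the arrow $a\to b$. If $\rho_a<0$, it requires the absence of that arrow. Either way, at most a fraction $1/2+o(1)$ of the points $b$ qualify. Atypical points $b$ contribute $o(1)$ to the mean of $W_{ab}$. By equation A.13, that mean is at most $0.7|\rho_a|$. Summing over the two sides gives $E_cW\le1.4\Lambda+8\omega$, and so

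$$E_c(1+T)^2\ge2E_ck-E_cW\ge2+4\eta-1.5\Lambda-9\omega.\tag{A.14}$$

*Pairs from the same side.* Let $a$ be an outlier, and let $J$ be the set of typical points of its side that are not close to it. On $J$ we have $K_{ab}\le-|R_a-R_b|/2$, hence $1-T_{ab}\ge\gamma_{ab}$.

The mean of $1+T_{ab}$ over the side of $a$ is $1\pm(\hat a,d)\ge0.99$. Points close to $a$ contribute at most 0.01. The other points outside $J$ are atypical and have $T\le1$, so they contribute at most $o(1)$. Thus $J$ contributes at least 0.97. By the Cauchy–Schwarz inequality, it contributes at least 0.94 to the mean of $(1+T_{ab})^2$, and hence at least $0.9|\rho_a|$ to the mean of $F_{ab}$. Each pair of an outlier and a typical point occurs in two orders, so

$$E_sF\ge1.8\Lambda.\tag{A.15}$$

Substitute equations A.14 and A.15 into equation A.4. The term $\|d\|^2$ there absorbs the middle term of equation A.12, leaving

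$$\tfrac16E_sF+4\eta=O\left(\beta+\delta\theta^{-3}\right).\tag{A.16}$$

**Step 5: The fourth moment.** Let $\Sigma=\Sigma_A$, and define

$$Z_{ijkl}=\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}.$$

By lemma 3b and equation A.11,

$$\left(E_A\hat a^{\otimes4},Z\right)=3E_A(\hat a,\Sigma\hat a)^2\ge3\|\Sigma\|_F^4\to3,\qquad \|Z\|^2=3\|\Sigma\|_F^4+6\operatorname{tr}\Sigma^4\to3.$$

Hence $\|E_A\hat a^{\otimes4}\|^2\ge3-o(1)$, and likewise for $B$. So $E_sT^4\ge3-o(1)$. Since $E_sT^2\to1$, we obtain $E_s(T^2-1)^2\ge1$.

If $T\le1$, then $(T^2-1)^2=(1-T)F\le2HF$. Otherwise $(T^2-1)^2\le H^4$. Therefore

$$E_sF\ge\frac1{2H}-\frac{\Delta H^3}2 .$$

As $\theta\to0$, equation A.16 gives $\theta+\eta=O(\beta+\delta\theta^{-3})$. But $\delta\theta^{-3}\to0$, so

$$\beta=O\left(\theta\sqrt{\delta\theta^{-3}}\right)=o(\theta).$$

It follows that $\theta^4+\eta\theta^3=O(\delta)$. With $1/\theta=O(\sqrt n)$, this gives $n^{-2}+\eta n^{-3/2}=O(\delta)$, contradicting equation A.5. ∎

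### A.4 Proof of Theorem 2

**Part a.** We use two standard properties of the Kerdock code of length $L=4^j\ge16$, which has $L^2$ words (MacWilliams & Sloane, 1977, chapters 5 and 15):

- Each word has inner product $-L$ with one word, 0 with $2L-2$ words, and $\pm\sqrt L$ with all the remaining words other than itself.
- The dual distance is 6, so any five coordinates of a uniformly chosen word are independent fair signs.

Each class in section 5.1 thus has $m=L^2/16$ points, and all coordinates after the fourth have mean 0 on it.

Before the halving, fix a point $u$. Its inner products with the other class lie in $\{0,\pm\sqrt L\}$ and have mean $3-1=2$. Let $P_+$ and $P_0$ be the frequencies of the values $\sqrt L$ and 0. Then $P_0\le32/L$ and $2=\sqrt L\,(2P_++P_0-1)$. Since $L\ge1024$,

$$P_+\ge\frac12+\frac1{\sqrt L}-\frac{16}L\ge\frac12+\frac1{2\sqrt L}.$$

After the halving, all points still have equal norms. Distinct points of one class have inner product at most $\sqrt L-3/4$, while a fraction $P_+$ of the other class has inner product $\sqrt L+3/4$ with $u$. Padding with zeros and using $n/4<L\le n$ proves part a.

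**Part b.** In section 5.2, the inner product of two data points is the number of nonzero $\xi$ at which their functions agree. The difference of two functions again has the form of equation 5.1, and we count its zeros.

If $a\ne0$, the argument of $\pi$ equals $a(\xi+b^Q/a)^{Q+1}+b^{Q+1}/a$. The norm $\xi\mapsto\xi^{Q+1}$ takes each nonzero value in $\mathbb F_Q$ exactly $Q+1$ times, and the value 0 once. So the difference has $D=Q(Q+1)/w$ zeros, unless $\pi(b^{Q+1}/a)=e$, in which case it has $D-Q$. If $a=0$ and $b\neq0$, it has $Q^2/w<D$ zeros. If $a=b=0$ and $e=1$, it has none.

Since $D<Q^2-1$, the data points are distinct, and each class has $Q^3$ of them. Two functions of the same class agree at $\xi=0$, so distinct points of a class have inner product at most $D-1$.

Functions of opposite classes disagree at 0. Their inner product is $D$ unless $a=0$ or $\pi(b^{Q+1}/a)=1$. For a fixed point, these exceptions form at most a fraction $1/Q+(Q+1)/(Qw)\le3/w$ of the other class. Hence $p(u^*,u)\ge1-3/w$ for distinct points of the same class.

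Fix $w$ with $1-3/w\ge\tau$. For large $n$, let $Q$ be the largest power of 2 with $wQ^2\le n$. Then $\delta_\tau=Q^{-3}\le8(w/n)^{3/2}$. ∎
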